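\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\TT}{\mathbb T}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Nc}{\mathcal N}
\newcommand{\g}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{An adaptive nonconforming method of nearly optimal complexity for elliptic optimal control with gradient constraints on polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} {\small This article determines, up to logarithmic factors, the randomized complexity of distributed control of the Poisson equation with pointwise bounds on the control and on the gradient of the state. The domain is any bounded Lipschitz polygon, convex or not. The desired state is in $L^2$, the source and the control bounds are in $BV\cap L^\infty$, and a Slater condition is assumed. We construct a randomized adaptive method based on the Morley element. It computes the control in $L^2$ and the state in an $H^2$-type norm, with root mean square error $\eps$, in $O(\eps^{-2}\log^{31}(1/\eps))$ expected operations. The count includes mesh generation and the nonlinear solver; real arithmetic and cell integrals of the data have unit cost. In the worst case over this class, every algorithm with the same access to the data needs order $\eps^{-2}$ operations, and a discrete control space chosen in advance needs dimension of order $\eps^{-4}$. Thus no solver in a fixed finite element space, however fast, attains the optimal exponent.}

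\section{Introduction}
Optimal control problems with a bound on the gradient of the state describe processes in which large temperature gradients or stresses must be avoided. Their Lagrange multiplier is a vector measure whose divergence enters the adjoint equation. The general theory therefore places the adjoint state only in $L^s$ with $s<2$. We refer to Casas and Fern\'andez \cite{CF} for existence and optimality conditions.

Deckelnick, G\"unther and Hinze \cite{DGH} proved convergence of order $h^{1/2}$, up to a logarithm, for a mixed method. G\"unther and Hinze \cite{GH} and Ortner and Wollner \cite{OW} treated conforming elements. Brenner, Sung and Wollner \cite{BSW} studied the one-dimensional problem. Porwal and Shakya \cite{PS} followed the fourth order approach of \cite{LGY,BS}. They used an enriched Morley element and imposed the constraints on averages that its interpolant preserves. Their estimate in the $H^2$-type norm has an exponent below $1/2$. In the plane, order $h^{1/2}$ means $\eps^{-4}$ unknowns for accuracy $\eps$.

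On a nonconvex polygon the state of a typical control has an unbounded gradient, so the feasible set has no interior. Wollner obtained optimality conditions \cite{W1} and error estimates \cite{W2} in this case. Adaptive methods for gradient constraints were proposed in \cite{W0,HHH}. We know of no published proof of a convergence rate for them.

The discrete problems are nonlinear. They have been treated by Moreau--Yosida regularization \cite{HK}, barrier methods \cite{SW}, preconditioned iterations \cite{HM} and Uzawa's algorithm \cite{PS}. Related solvers include Park's two-level Schwarz method for fourth order obstacle problems \cite{Pa} and the preconditioned proximal Galerkin method \cite{PB}. Loisel's multigrid barrier method \cite{Lo} for convex energies runs in nearly linear time on quasi-uniform meshes, under regularity hypotheses on the central path.

The purpose of this article is to find the total cost of computing the solution of the continuous problem. Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon and let $\beta>0$. We minimize
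\begin{equation}\label{P1}
\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\beta2\|u\|_{L^2(\Omega)}^2
\end{equation}
over $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$ subject to
\begin{equation}\label{P2}
-\Delta y=u+f,\qquad |\nabla y|\le1,\qquad u_a\le u\le u_b\quad\text{in }\Omega .
\end{equation}
For $L,\delta>0$, the class $\Dc(L,\delta)$ consists of the data such that
\begin{equation}\label{data}
\|y_d\|_{L^2(\Omega)}\le L,\qquad \|g\|_{L^\infty(\Omega)}+|g|_{BV(\Omega)}\le L\quad\text{for } g=f,u_a,u_b,
\end{equation}
and such that some control $\hat u$, with state $\hat y$, satisfies the Slater condition
\begin{equation}\label{slater}
|\nabla\hat y|\le1-\delta,\qquad u_a+\delta\le\hat u\le u_b-\delta .
\end{equation}
Nothing is assumed about the active sets or the multipliers.

We count exact real operations, random numbers and cell integrals of the data at unit cost. On $\Dc(L,\delta)$, our method reaches root mean square error $\eps$ in $O(\eps^{-2}\log^{31}(1/\eps))$ expected operations (Theorem \ref{main}). For $L$ large and $\delta$ small, the exponent $2$ cannot be lowered, even for $f=0$ and Lipschitz control bounds. On the full class, a control space fixed in advance needs dimension of order $\eps^{-4}$ (Theorem \ref{lower}).

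The starting point is the observation in \cite{PS} that Morley-type interpolation preserves suitable averages. We use it on all levels at once and take the piecewise constant Hessian as the unknown. Each constraint, and each continuity condition, then involves only logarithmically many cell averages. The main analytic step is Proposition \ref{key}, which shows that small violations of these conditions can lower the cost only slightly. The main algorithmic step is a scan with a random tolerance, which learns where the violations lie at polylogarithmic expected cost per step.

Several tools are borrowed. Random feasibility steps are studied in \cite{Ne}, and restarted stochastic gradient methods in \cite{HaK}. Reweighting violated constraints goes back to Clarkson \cite{Cl}. The closest combinations with stochastic gradients are \cite{CHW,CGP}; their cost is at least linear in the number of constraints, which we cannot afford. The random tolerance resembles the random levels of \cite{RG}. The link between $BV$ and sparse Haar expansions comes from \cite{CDPX}, and adaptive iteration without a fixed discrete problem from \cite{CDD}. The data structure of Lemma \ref{tree} is Ji's ``segment tree beats'' \cite{Ji}.

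The article is organized as follows. Section 2 gives optimality conditions and regularity. Section 3 introduces the discretization and the adaptive method. Section 4 bounds the error and the cost, and Section 5 proves the lower bounds.

\section{The control problem}
In this section we derive the optimality system and show that its solution is almost of bounded variation.

The data belong to $\Dc(L,\delta)$. We write $\|\cdot\|_s$ for the $L^s(\Omega)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ for the $L^2$ pairing. Constants $C,c>0$ depend only on $\Omega$, $\beta$, $L$, $\delta$ and the initial triangulation of Section 3.

We use two facts from \cite[Sections 4.3 and 4.4]{Gr}. First,
\begin{equation}\label{hess}
(\Delta v,\Delta w)=(D^2v,D^2w)\qquad\forall v,w\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
Second, let $\vartheta_1,\dots,\vartheta_{n_c}$ be the re-entrant angles. Let $S_i$ be the function $\rho^{\pi/\vartheta_i}\sin(\pi\varphi/\vartheta_i)$, in polar coordinates at the $i$th corner, multiplied by a radial cutoff. There is $r>2$ such that, for $s\in\{2,r\}$ and $g\in L^s(\Omega)$, the $H_0^1$ solution of $-\Delta v=g$ has a unique decomposition
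\[
v=Sg+\sum_i \sigma_i(g)S_i,\qquad \|Sg\|_{W^{2,s}(\Omega)}+|\sigma(g)|\le C\|g\|_s .
\]
Put $X=W^{2,r}(\Omega)\cap H_0^1(\Omega)$ and $\alpha=1-2/r$, so that $X\subset C^{1,\alpha}(\bar\Omega)$. The function $\Delta S_i$ is bounded and $\nabla S_i$ is unbounded. Hence, for $g\in L^r$, the gradient of $v$ is bounded if and only if $\sigma(g)=0$.

The feasible controls form a nonempty, bounded, closed and convex subset of $L^2(\Omega)$. So \eqref{P1}--\eqref{P2} has a unique solution $(y^*,u^*)$. Moreover $y^*=S(u^*+f)$ and $\|y^*\|_{W^{2,r}(\Omega)}\le C$.

\begin{remark}
If $f=0$, $\delta\le1$, $u_a\le-\delta$ and $u_b\ge\delta$, then \eqref{slater} holds with $\hat u=0$ on every polygon. On a convex polygon with $\inf(u_b-u_a)>0$, it suffices to have a control within the bounds whose state satisfies $\max_{\bar\Omega}|\nabla y|<1$. Moving this control slightly towards $(u_a+u_b)/2$ gives \eqref{slater} for some $\delta$.
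\end{remark}

\begin{theorem}
There are $m\ge0$, $\zeta\in\R^{n_c}$ and a vector measure $\mu$ on $\bar\Omega$, with
\begin{equation}\label{mu}
m+|\zeta|\le C,\qquad |\mu|(\bar\Omega)\le m=\int\nabla y^*\cdot d\mu ,
\end{equation}
such that the following holds. Define $p\in L^{r/(r-1)}(\Omega)$ by
\begin{equation}\label{adj}
(p,g)=(y^*-y_d,Sg)+\int\nabla Sg\cdot d\mu+\zeta\cdot\sigma(g)\qquad\forall g\in L^r(\Omega),
\end{equation}
and put $\lambda_a=(p+\beta u_a)_+$ and $\lambda_b=(-p-\beta u_b)_+$. Then $u^*=P_{[u_a,u_b]}(-p/\beta)$, where $P_{[u_a,u_b]}$ is the pointwise projection. Also $\lambda_a(u^*-u_a)=\lambda_b(u_b-u^*)=0$, and for all $v\in X$
\begin{equation}\label{kkt}
\beta(D^2y^*+fI,D^2v)+(y^*-y_d,v)+\int\nabla v\cdot d\mu=(\lambda_a-\lambda_b,-\Delta v).
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal J(u)=\frac12\|S(u+f)-y_d\|^2+\frac\beta2\|u\|^2$ and
\[
\phi(b,a)=\inf\{\mathcal J(u):\ u_a\le u\le u_b,\ \sigma(u+f)=b,\ \|\nabla S(u+f)\|_\infty\le1+a\}.
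\]
This function is convex, nonnegative and nonincreasing in $a$. The controls $\hat u-\sum_i b_i\Delta S_i$ show that $\phi\le C$ on a ball of radius $c$ about the origin. Thus $\phi$ has a subgradient $(-\zeta,-m)$ there, with $m\ge0$ and $m+|\zeta|\le C$. For all $u$ between the bounds,
\[
\mathcal J(u)+\zeta\cdot\sigma(u+f)+m\big(\|\nabla S(u+f)\|_\infty-1\big)\ge\phi(0,0)=\mathcal J(u^*).
\]
Taking $u=u^*$ gives $m\|\nabla y^*\|_\infty=m$, so $u^*$ minimizes the left side. That side is convex and continuous on $L^r(\Omega)$. The sum and chain rules give a subgradient $\mu$ of $m\|\cdot\|_{C(\bar\Omega)}$ at $\nabla y^*$ for which $(p+\beta u^*,u-u^*)\ge0$ for all such $u$. This proves \eqref{mu}, the projection formula, complementarity and $p+\beta u^*=\lambda_a-\lambda_b$. Finally, take $g=-\Delta v$ in \eqref{adj} and use \eqref{hess}.
\end{proof}

For $t>0$ let
\[
\ell(t)=\log(e+1/t),\qquad \omega(g,t)=\sup_{|\xi|\le t}\|g(\cdot+\xi)-g\|_{L^1(\Omega\cap(\Omega-\xi))}.
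\]
The zero extensions of $f,u_a,u_b$ are bounded in $BV(\R^2)$, so $\omega(g,t)\le Ct$ for these functions.

\begin{lemma}\label{reg}
For $g=\lambda_a,\lambda_b,D^2y^*$ we have $\|g\|_1\le C$ and $\omega(g,t)\le Ct\,\ell(t)^4$.
\end{lemma}
\begin{proof}
The $L^1$ bounds are clear, so we may take $t$ small. Write $\ell=\ell(t)$.

We first show that every disc $B_\rho$ of radius $\rho$ satisfies
\begin{equation}\label{mass}
\|p\|_{L^1(B_\rho\cap\Omega)}\le C\rho\,\ell(\rho).
\end{equation}
Let $g=\operatorname{sign}(p)\chi_{B_\rho\cap\Omega}$ and $w=\nabla Sg$. Then $\|w\|_{H^1}\le C\rho$ and $\|w\|_{C^\alpha}\le C$. Compare the means of $w$ over nested triangles with diameters of order $1,\frac12,\dots,2^{-j}$. Poincar\'e's inequality gives $\|w\|_\infty\le C(j+1)\rho+C2^{-\alpha j}$. Choose the least $j\ge0$ with $2^{-\alpha j}\le\rho$ and use \eqref{adj}.

Cover $\Omega$ by discs of radius $Ct$ about the corners, and by at most $C\ell$ discs $B$ with radii $\rho\in[t,1]$ such that $4B\cap\Omega$ is $4B$ or a half of $4B$. This is possible because a bounded number of discs suffices for each dyadic annulus about a corner. The corner discs contribute at most $Ct\ell$ to $\omega(p,t)$, by \eqref{mass}. They contribute at most $Ct$ to $\omega(D^2y^*,t)$, by the Cauchy--Schwarz inequality. On a half disc we extend $p$, $y^*$ and $u^*+f$ to $4B$ by odd reflection.

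Fix $B$ and let $\varphi\in C_c^\infty(4B)$. Apply \eqref{adj} to $g=-\Delta\varphi$, using the odd part of $\varphi$ on a half disc. This gives $|\int p\,\Delta\varphi|\le C\|\nabla\varphi\|_{L^\infty}$. Hence $-\Delta p=\operatorname{div}\mu_B$ in $4B$ for a vector measure $\mu_B$ on $4B$ of mass at most $C$.

Let $\Phi$ be the fundamental solution of $-\Delta$ and put $p_1=\operatorname{div}(\Phi*\mu_B)$. Since $|D^k\Phi(x)|\le C|x|^{-k}$ for $k=1,2$,
\[
\|p_1\|_{L^1(4B)}\le C\rho,\qquad \|p_1(\cdot+\xi)-p_1\|_{L^1(B)}\le Ct\ell\quad(|\xi|\le t).
\]
The function $p-p_1$ is harmonic in $4B$, with $L^1$ norm at most $C\rho\ell$. So its gradient has $L^1(2B)$ norm at most $C\ell$. Summing over the discs gives $\omega(p,t)\le Ct\ell^2$. The same bound holds for $u^*,\lambda_a,\lambda_b$, which are Lipschitz functions of $(p,u_a,u_b)$.

For the Hessian, let $g=\chi\,(u^*+f)$, where $\chi\in C_c^\infty(4B)$ equals one on $3B$ and $|\nabla\chi|\le C/\rho$. As $u^*+f$ is bounded, the cutoff and the jump across the line of reflection each contribute at most $C|\xi|$ to a difference with step $\xi$. Therefore
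\[
\|g(\cdot+\xi)-g\|_{L^1(\R^2)}\le C|\xi|\,\ell(|\xi|)^2\qquad\forall\xi\ne0 .
\]
Put $G=D^2(\Phi*g)$, so that $\|G\|_{L^2(\R^2)}\le C$. A dyadic decomposition of the symbol gives $G=\sum_{k\in\mathbb Z}\psi_k*g$. Here $\psi_k=4^k\psi(2^k\cdot)$, and $\psi$ is a Schwartz function of mean zero. Thus
\[
\|\psi_k*g\|_{L^1}+2^{-k}\|\nabla\psi_k*g\|_{L^1}\le
\begin{cases}C2^{-k}(k+1)^2,&k\ge0,\\ C,&k<0.\end{cases}
\]
Multiply by $\min(1,2^kt)$ and sum over $k$. We obtain $\|G(\cdot+\xi)-G\|_{L^1}\le Ct\ell^3$ for $|\xi|\le t$. The remainder $D^2y^*-G$ is harmonic in $3B$ and bounded in $L^2$, so its gradient is bounded in $L^1(2B)$. Summing over the discs completes the proof.
\end{proof}

\section{Finite element discretization}
In this section we describe the discrete unknowns, the discrete constraints and the adaptive method.

Let $\Tc_0$ be a conforming triangulation of $\Omega$. We obtain $\Tc_{j+1}$ from $\Tc_j$ by splitting each triangle into four congruent children. Put $h_j=2^{-j}$, fix a depth $J\ge2$, and let $\TT=\Tc_0\cup\dots\cup\Tc_J$. The mesh $\Tc_J$ is never assembled.

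We write $g_T$ for the mean of $g$ over $T$ and $\osc(g,T)=\|g-g_T\|_{L^2(T)}$. The $L^2$ projection onto piecewise constants on $\Tc_j$ is $Q_j$, and $\nabla_h,D_h^2$ are piecewise derivatives. As in \cite{PS}, the energy norm is given by $\|v\|_h^2=\beta\|D_h^2v\|^2+\|v\|^2$.

Since $\|g-Q_jg\|_1\le C\omega(g,Ch_j)$, Lemma \ref{reg} gives
\begin{equation}\label{approx}
\|g-Q_jg\|_1\le CJ^4h_j\qquad(0\le j\le J,\quad g=D^2y^*,\lambda_a,\lambda_b,f).
\end{equation}

\medskip\noindent\textbf{The interpolation operator.}
The Morley interpolant \cite{Mo} of $v\in H^2(T)$ is the quadratic $\pi_Tv$ with the same vertex values and the same edge means of the normal derivative. It preserves the edge means of the whole gradient. Integration by parts then gives $D^2\pi_Tv=(D^2v)_T$.

Two quadratics are \emph{Morley continuous} across an edge if their endpoint values and their mean normal derivatives agree. Let $V_0$ consist of the Morley continuous piecewise quadratics on $\Tc_0$ that vanish at the boundary vertices. An element of $V_0$ with zero Hessian is globally affine, and hence zero.

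\begin{lemma}\label{refine}
Let $q$ be quadratic on $T\in\Tc_j$. Prescribe symmetric matrices on the four children, with mean $D^2q$. There is a unique piecewise quadratic $w$ with these Hessians that is Morley continuous inside $T$ and equals $q$ at the vertices of $T$. On each side of $T$, $\nabla_hw$ and $\nabla q$ have the same mean. Moreover
\[
h_j^{-1}\|w-q\|_{L^\infty(T)}+\|\nabla_h(w-q)\|_{L^\infty(T)}\le C\|D_h^2w-D^2q\|_{L^2(T)}.
\]
\end{lemma}
\begin{proof}
Choose a quadratic with the given Hessian on the middle child. Morley continuity determines the affine part on each corner child. A global affine function remains free, and the three vertex values fix it.

Let $\tilde q$ be the quadratic with the same Morley degrees of freedom on $T$ as $w$. Then $\nabla\tilde q$ and $\nabla_hw$ have equal means on each side. The means of $\nabla_hw$ do not jump across the inner edges, so $\int_TD^2\tilde q=\int_TD_h^2w=\int_TD^2q$. Hence $\tilde q=q$. Finally, $w-q$ depends linearly on $D_h^2w-D^2q$, and the estimate follows by scaling.
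\end{proof}

\noindent\textbf{The Hessian as unknown.}
Let $H$ be the space of symmetric matrix fields $M$, piecewise constant on $\Tc_J$, with $Q_0M\in D_h^2V_0$. Start from the element of $V_0$ with Hessian $Q_0M$ and apply Lemma \ref{refine} repeatedly. This defines quadratics $q_T$ for $T\in\TT$, linear in $M$, with $D^2q_T=M_T$.

Let $y[M]=q_K$ on each $K\in\Tc_J$. If $M$ is constant on $T$, then $y[M]=q_T$ on $T$. Summing the estimate of the lemma over the levels gives
\begin{equation}\label{tele}
\|y[M]\|_\infty\le C\|M\|,\qquad \|\nabla(q_{T'}-q_T)\|_{L^\infty(T')}\le CJ\osc(M,T)\quad(T'\subset T).
\end{equation}
For $M^*=Q_JD^2y^*\in H$, the uniqueness in the lemma gives $q_T=\pi_Ty^*$ for all $T$.

For general $M$, the function $y[M]$ need not be Morley continuous. Let $\g_{T,e}$ be the mean of $\nabla q_T$ over an edge $e$ of $T$. Order the halves $e',e''$ of every edge. If $T\notin\Tc_J$, let $T',T''$ be the children containing them, and put $d_{T,e}=\g_{T',e'}-\g_{T'',e''}$. With $x_{e'},x_{e''}$ the midpoints, Lemma \ref{refine} gives
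\begin{gather}
\g_{T',e'}=\g_{T,e}+\tfrac12d_{T,e},\qquad \g_{T'',e''}=\g_{T,e}-\tfrac12d_{T,e},\label{halves}\\
|d_{T,e}-M_T(x_{e'}-x_{e''})|\le C\osc(M,T).\label{dT}
\end{gather}
Set $c_{T,e}=d_{T,e}-d_{\tilde T,e}$ if $e$ is shared with a triangle $\tilde T$ of the same level. If $e\subset\partial\Omega$, let $c_{T,e}$ be the tangential component of $d_{T,e}$.

\medskip\noindent\textbf{The discrete constraints.}
Let $Z$ be the space of triples $z=(M,s_a,s_b)$, where $M\in H$ and the slack variables $s_a,s_b$ are piecewise constant on $\Tc_J$. It carries the $L^2$ inner product, and we identify $M$ with $(M,0,0)$. Put
\[
u[M]=-\tr M-f,\qquad r_a=s_a+u_a-u[M],\qquad r_b=s_b-u_b+u[M],\qquad \tau=C_0h_J^\alpha .
\]
To each $T\in\TT$ we attach the following \emph{tests}.
\begin{enumerate}
\item[(i)] $|\nabla q_K(x)|\le1+\tau$ and $|K|^{1/2}|M_K|\le\tau$ for each vertex $x$ of $T$. Here $K\in\Tc_J$ is the triangle with $x\in K\subset T$.
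\item[(ii)] $c_{T,e}=0$ for each edge $e$ of $T$, if $T\notin\Tc_J$.
\item[(iii)] $|T|^{-1/2}\int_Tr_a=0$ and $|T|^{-1/2}\int_Tr_b=0$.
\end{enumerate}
Each test has the form $|Az-b|\le b_0$ with $A$ linear. Its \emph{violation} is the convex function $(|Az-b|-b_0)_+$. Let $\nu_T(z)$ be the largest violation of a test attached to $T$, and let $\nu(z)=\max_T\nu_T(z)$.

The element
\[
z^*=\big(M^*,\,Q_J(u^*-u_a),\,Q_J(u_b-u^*)\big)
\]
passes (ii) and (iii). For this element $|\g_{K,e}|\le1$, and H\"older's inequality gives $|K|^{1/2}|M_K^*|\le Ch_J^\alpha$. We fix $C_0\ge1$ so that $z^*$ also passes (i). Thus $\nu(z^*)=0$. We always take $J$ so large that $\tau\le1$.

An \emph{atom} is a function $|T|^{-1/2}\chi_T$, with $T\in\TT$, multiplied by a constant unit vector. An element of $Z$ is \emph{short} if it is a combination of at most $CJ$ atoms whose coefficients have absolute sum at most $CJ$. The orthogonal projection $P_Z$ onto $Z$ changes an atom only by a bounded piecewise constant function on $\Tc_0$.

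By Lemma \ref{refine}, each level adds to $q_K(x)$ and $\nabla q_K(x)$ a bounded combination of four quantities $|T'|^{1/2}M_{T'}$. It follows that $A^*\mathbf e$ is short for every test and every unit vector $\mathbf e$. The element $b_K\in H$ defined by $(b_K,M)=(y[M])_K$ is short as well. These representations are computed in $O(J)$ operations. We fix $R=CJ$ such that $\|A\|\le R$ for all tests.

Let $\Omega_T$ be the union of $T$ and its edge neighbours of the same level. Define
\[
o_T(z)=\begin{cases}\|z\|_{L^2(\Omega_T)}&\text{if $T$ has an edge on }\partial\Omega,\\ \osc(z,\Omega_T)&\text{otherwise,}\end{cases}
\qquad \eta_T(z)=o_T(z)+\sum_{g=f,u_a,u_b}\osc(g,T).
\]

\begin{lemma}\label{local}
If $T'\subset T$, then $\nu_{T'}(z)\le\nu_T(z)+CJ\eta_T(z)$.
\end{lemma}
\begin{proof}
The convex function $|\nabla q_T|$ attains its maximum at a vertex of $T$. Two applications of \eqref{tele} prove the claim for the first test in (i). For the second, any $K,K'\in\Tc_J$ in $T$ have equal area, and $|K|^{1/2}|M_K-M_{K'}|\le2o_T$. For (ii), \eqref{dT} and $\Omega_{T'}\subset\Omega_T$ give $|c_{T',e}|\le Co_{T'}\le Co_T$. For (iii),
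\[
|T'|^{-1/2}\Big|\int_{T'}r_a\Big|\le|T'|^{1/2}|(r_a)_T|+\osc(r_a,T)\le\nu_T+C\eta_T,
\]
and the same holds for $r_b$.
\end{proof}

\noindent\textbf{The enriching function.}
The next lemma replaces $y[M]$ by a conforming function, with a loss of only $J^2$ in the maximum norm.

\begin{lemma}\label{glue}
Let $z\in Z$ and $\kappa=\nu(z)+\tau$. There is $v\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ such that
\[
\|v-y[M]\|_\infty+\|\nabla v-\nabla_hy[M]\|_\infty+h_J\|D^2v\|_\infty\le CJ^2\kappa .
\]
\end{lemma}
\begin{proof}
Call an edge \emph{primary} if it belongs to $\Tc_0$, or if it is one of the three inner edges created when a triangle is split. Each edge of $\Tc_J$ lies in exactly one primary edge. On the boundary, the jump of $\g$ will mean its tangential component. The jump of $\g$ vanishes on primary edges. By \eqref{halves} and (ii), it changes by at most $\kappa/2$ when an edge is halved. Together with (i), this gives
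\begin{equation}\label{jump}
|\text{jump of }\g|\le J\kappa\ \text{ on each edge of }\Tc_J,\qquad h_J\|M\|_\infty\le C\kappa .
\end{equation}

Let $w_0$ be the piecewise affine function that interpolates $q_K$ at the vertices of each $K\in\Tc_J$. It differs from $y[M]$ by at most $C\kappa$ in value and in gradient. For every $T\in\TT$, the inner trace of $w_0$ on $\partial T$ is continuous and equals $q_T$ at the vertices of $T$. This follows by induction from fine to coarse levels, because the children of $T$ agree at the midpoints of its sides.

For a primary edge $e$ of level $j$, choose an adjacent $T_e\in\Tc_j$. Let $\phi_e$ be the trace of $w_0$ from $T_e$ minus the trace from the other side, the latter being zero on $\partial\Omega$. Then $\phi_e$ is continuous, piecewise affine and zero at both ends of $e$. Its slopes are tangential jumps of $\g$, so they are at most $J\kappa$.

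Extend $\phi_e$ by zero to $\partial T_e$, then to $T_e$ with Lipschitz constant $CJ\kappa$, and by zero outside $T_e$. The extension jumps only across $e$. Almost every point lies in $T_e$ for at most $3(J+1)$ primary edges. Therefore $w=w_0-\sum_e\phi_e$ is Lipschitz, vanishes on $\partial\Omega$, and satisfies
\[
\|w-y[M]\|_\infty+\|\nabla w-\nabla_hy[M]\|_\infty\le CJ^2\kappa .
\]

By \eqref{jump}, $\nabla w$ oscillates by at most $CJ^2\kappa$ on the star of each vertex $x$ of $\Tc_J$. Choose an affine $l_x$ with $l_x(x)=w(x)$ and $|\nabla(w-l_x)|\le CJ^2\kappa$ on that star. Then $|w-l_x|\le CJ^2\kappa h_J$ there. If $x\in\partial\Omega$, the boundary case of \eqref{jump} lets us take $l_x=0$ on the boundary edges at $x$. At a corner this means $l_x\equiv0$.

Let $\varphi_x$ be the Argyris basis function for the value at $x$. These $C^1$ functions sum to one and satisfy $|D^k\varphi_x|\le Ch_J^{-k}$ for $k\le2$. Each is supported in the star of $x$ and vanishes on the edges not containing $x$. Hence $v=\sum_x\varphi_xl_x$ vanishes on $\partial\Omega$. On a triangle with vertex $x'$ we have
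\[
v-w=\sum_x\varphi_x(l_x-w),\qquad D^2v=\sum_xD^2\big(\varphi_x(l_x-l_{x'})\big),
\]
and the estimates follow.
\end{proof}

In view of \eqref{hess}, we take as discrete cost
\[
F(M)=\frac\beta2\|M+fI\|^2+\frac12\|Q_Jy[M]-y_d\|^2 .
\]
The following estimate takes the place of a discrete variational inequality.

\begin{proposition}\label{key}
If $z\in Z$ and $s_a,s_b\ge0$, then $F'(M^*)(M-M^*)\ge-CJ^7(\nu(z)+\tau)$.
\end{proposition}
\begin{proof}
Take $\kappa$ and $v$ from Lemma \ref{glue}, and note that $h_J\le\kappa$. Let $g$ be a function listed in \eqref{approx}. Suppose that $\|Q_j\psi\|_\infty\le\Lambda/h_j$ for $j\le J$ and $\|\psi\|_\infty\le\Lambda/h_J$. Then
\begin{equation}\label{pair}
|(g,\psi)|=\Big|(Q_0g,Q_0\psi)+\sum_{j=1}^J(Q_jg-Q_{j-1}g,Q_j\psi)+(g-Q_Jg,\psi)\Big|\le CJ^5\Lambda .
\end{equation}
By (iii) and the boundedness of the data, this applies to $r_a$ and $r_b$ with $\Lambda=C\kappa$. It also applies to the components of $M-D^2v$, with $\Lambda=CJ^2\kappa$. Indeed, $\g_{T,e}$ is the mean over $e$ of the inner trace of $\nabla_hy[M]$, so
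\[
\int_T(M-D^2v)=\int_{\partial T}(\nabla_hy[M]-\nabla v)\otimes n .
\]
The pointwise bound follows from \eqref{jump} and Lemma \ref{glue}.

Test \eqref{kkt} with $v-y^*$. By complementarity,
\begin{align*}
&\beta(D^2y^*+fI,D^2v-D^2y^*)+(y^*-y_d,v-y^*)\\
&\quad=m-\int\nabla v\cdot d\mu+\big(\lambda_a,\,s_a-r_a+\tr(M-D^2v)\big)+\big(\lambda_b,\,s_b-r_b-\tr(M-D^2v)\big).
\end{align*}
The tests (i) on $\Tc_J$ give $|\nabla_hy[M]|\le1+\kappa$, and hence $|\nabla v|\le1+CJ^2\kappa$. The terms with $s_a$ and $s_b$ are nonnegative. By \eqref{mu} and \eqref{pair}, the right side is at least $-CJ^7\kappa$.

It remains to compare the left side with $F'(M^*)(M-M^*)$. We have
\begin{align*}
(M^*+fI,M-M^*)={}&(D^2y^*+fI,D^2v-D^2y^*)+(D^2y^*+fI,M-D^2v)\\
&+\|D^2y^*-M^*\|^2+(fI,D^2y^*-M^*).
\end{align*}
By \eqref{pair} and \eqref{approx}, the last three terms sum to at least $-CJ^7\kappa$. Moreover
\[
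\|Q_Jy[M^*]-y^*\|_\infty\le Ch_J,\qquad \|Q_Jy[M]-v\|_\infty\le CJ^2\kappa,\qquad \|v\|_\infty\le C(1+J^2\kappa).
\]
So the tracking term of $F'(M^*)(M-M^*)$ differs from $(y^*-y_d,v-y^*)$ by at most $CJ^2\kappa$.
\end{proof}

\noindent\textbf{The approximation of the data.}
For $g=f,u_a,u_b$, the Sobolev--Poincar\'e inequality $\osc(g,T)\le C|g|_{BV(\operatorname{int}T)}$ gives
\begin{equation}\label{oscsum}
\sum_{T\in\TT}\osc(g,T)\le CJ .
\end{equation}
Given $0<\gamma\le1$, start from $\Tc_0$ and split each $T\notin\Tc_J$ with $\osc(g,T)>\gamma$, until none remains. Let $g^\gamma$ consist of the means of $g$ on the resulting triangles. There are at most $CJ/\gamma$ of them, and so
\begin{equation}\label{ggamma}
\|g^\gamma-Q_Jg\|^2\le CJ\gamma .
\end{equation}
Write $g^\gamma$ as $Q_0g$ plus the terms $(g_{T'}-g_T)\chi_{T'}$, over the children $T'$ of all split triangles $T$. By \eqref{oscsum}, this is a combination of atoms whose coefficients have absolute sum at most $CJ$.

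Choose one term of $f^\gamma$ with probability proportional to its absolute coefficient, and divide the term by that probability. This gives a random function $\hat f$ with $\E\hat f=f^\gamma$ such that $P_Z(\hat fI)$ is short. If $f^\gamma=0$, take $\hat f=0$.

\medskip\noindent\textbf{The adaptive method.}
Let $\rho_0=4L|\Omega|^{1/2}$ and
\[
\Bc=\{z\in Z:\ s_a,s_b\ge0,\ \|z\|\le\rho_0\}.
\]
Then $z^*\in\Bc$, and $\nu\le\Theta:=2R\rho_0$ on $\Bc$. The projection $P_\Bc$ takes positive parts of the slack variables and then rescales if necessary. For $K\in\Tc_J$ put $\hat\nu(K,z)=\max_{T\supset K}\nu_T(z)$.

Fix a number of stages $\bar k$ and put $\gamma_k=4^{-k}/(1+\beta)$. Let $J$ be the least depth with $\tau\le\gamma_{\bar k}$, so that $\bar k\le J\le C\bar k$. Start from $M^0=0$. In stage $k=1,\dots,\bar k$, set $\gamma=\gamma_k$, $n=\lceil72/(\beta\gamma)\rceil$, the weight $W_0\equiv1$, and
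\[
z_0=P_\Bc\big(M^{k-1},\,\tilde u-u_a^\gamma,\,u_b^\gamma-\tilde u\big),\qquad \tilde u=-\tr M^{k-1}-f^\gamma .
\]
For $t=0,\dots,n-1$, write $M_t$ for the first component of $z_t$ and do the following, with fresh random numbers.
\begin{enumerate}
\item \emph{Sample the cost.} Draw $\hat f$, and draw $K\in\Tc_J$ with probability $|K|/|\Omega|$. Put
\[
G_t=\beta M_t+\beta P_Z(\hat fI)+|\Omega|\,(y[M_t]-y_d)_K\,b_K .
\]
\item \emph{Sample a test.} Draw $K_t\in\Tc_J$ from the probability measure $\mathbb P_t$ with density proportional to $W_t$. Put $a_t=\hat\nu(K_t,z_t)$ and choose a test that attains this value. Set $\xi_t=A^*(Az_t-b)/|Az_t-b|$ if $a_t>0$, and $\xi_t=0$ otherwise.
\item \emph{Scan.} Draw $\theta$ uniformly from $(\gamma,\gamma+\Theta)$ and visit the triangles of $\Tc_0$. A visited triangle $T$ is marked if $\nu_T(z_t)>\theta$. If it is not marked, $\eta_T(z_t)>\theta$ and $T\notin\Tc_J$, visit its children. Obtain $W_{t+1}$ by doubling $W_t$ on the union $U_t$ of the marked triangles.
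\item \emph{Update.} Put $z_{t+1}=P_\Bc\big(z_t-\gamma G_t-\frac{a_t}{2R^2}\xi_t\big)$.
\end{enumerate}
The stage returns the first component $M^k$ of $\bar z=\frac1n\sum_{t<n}z_t$. The output of the method is
\[
y_\eps=y[M^{\bar k}],\qquad u_\eps=-\tr M^{\bar k}-f^{\gamma_{\bar k}} .
\]
These functions are piecewise quadratic and piecewise constant, respectively, on the mesh generated by the atoms that were used. This mesh may have hanging nodes.

\section{Error estimates}
In this section we bound the error and the cost of the method. One operation is an exact arithmetic operation, square root or comparison, a uniform random number, or a \emph{data query}. A data query returns $\int_Ty_d$, $\int_Tg$ or $\int_Tg^2$, where $g\in\{f,u_a,u_b\}$ and $T$ belongs to some $\Tc_j$.

\begin{theorem}\label{main}
Let $\Omega$ be a bounded connected Lipschitz polygon and let $0<\eps\le1/2$. The number $\bar k$ can be chosen, depending only on $\eps,\Omega,\Tc_0,\beta,L,\delta$, so that for all data in $\Dc(L,\delta)$
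\[
\E\Big[\|y^*-y_\eps\|_h^2+\|u^*-u_\eps\|^2+\big\|(|\nabla_hy_\eps|-1)_+\big\|_\infty\Big]\le\eps^2,
\]
and the expected number of operations is at most $C\eps^{-2}\log^{31}(1/\eps)$.
\end{theorem}

The proof uses three lemmas. The first shows that the sampled violations control all violations of the average iterate.

\begin{lemma}\label{weights}
In every stage, $n\,\E\,\nu(\bar z)\le CJ^3+CJ\,\E\sum_ta_t$.
\end{lemma}
\begin{proof}
Let $K\in\Tc_J$. If $K\subset U_t$, then $\hat\nu(K,z_t)>\theta$. Otherwise the scan stops at some $T\supset K$, and neither $T$ nor any of its ancestors is marked. Either $T=K$ or $\eta_T\le\theta$. So Lemma \ref{local} gives $\hat\nu(K,z_t)\le\Gamma\theta$ with $\Gamma=1+CJ$.

Let $\pi_t(K)$ be the probability that $K\subset U_t$, conditional on everything before step $t$. Since $\hat\nu\le\Theta$, we have shown that
\begin{equation}\label{prob}
\frac{\hat\nu(K,z_t)/\Gamma-\gamma}{\Theta}\le\pi_t(K)\le\frac{\hat\nu(K,z_t)}\Theta .
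\end{equation}
The upper bound gives $\E\,\mathbb P_t(U_t)\le\E a_t/\Theta$.

Let $N(K)$ count the steps with $K\subset U_t$. Then
\[
2^{N(K)}|K|\le\int_\Omega W_n=|\Omega|\prod_t\big(1+\mathbb P_t(U_t)\big),
\]
so $\max_KN(K)\le CJ+2\sum_t\mathbb P_t(U_t)$.

A Bernoulli variable $Y$ satisfies $\E e^{-Y}\le e^{-\E Y/2}$. Successive conditioning therefore gives $\E\exp\big(\frac12\sum_t\pi_t(K)-N(K)\big)\le1$ for each $K$. Summing over $K$ and using Jensen's inequality, we find
\[
\E\max_K\Big(\frac12\sum_t\pi_t(K)-N(K)\Big)\le\log\#\Tc_J\le CJ .
\]
Hence $\E\max_K\sum_t\pi_t(K)\le CJ+4\Theta^{-1}\E\sum_ta_t$. The lower bound in \eqref{prob} now yields
\[
\E\max_K\sum_t\hat\nu(K,z_t)\le\Gamma\Big(n\gamma+CJ\Theta+4\,\E\sum_ta_t\Big).
\]
Each violation is convex, so the left side is at least $n\,\E\,\nu(\bar z)$. Finally, $n\gamma\le C$ and $\Theta\le CJ$.
\end{proof}

\begin{lemma}\label{stage}
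In stage $k$,
\[
\E\|M^k-M^*\|^2\le CJ^{18}\gamma_k,\qquad \E\sum_ta_t\le CJ^{10},\qquad \E\,\nu(\bar z)\le CJ^{11}\gamma_k .
\]
\end{lemma}
\begin{proof}
Put $E_k=\E\|M^k-M^*\|^2$ and $e_t=M_t-M^*$. Since $z^*$ passes every test, $(\xi_t,z_t-z^*)\ge a_t$. Also $\|\xi_t\|\le R$, and $P_\Bc$ is nonexpansive. Thus
\begin{equation}\label{step}
\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-2\gamma(G_t,e_t)+2\gamma^2\|G_t\|^2-\frac{a_t^2}{2R^2}.
\end{equation}
By \eqref{tele} and \eqref{data}, $\E\|G_t\|^2\le CJ^2$. The conditional mean of $(G_t,e_t)$ is
\[
F'(M_t)e_t+\beta\big((f^\gamma-Q_Jf)I,e_t\big)\ge F'(M^*)e_t+\frac\beta2\|e_t\|^2-CJ\gamma ,
\]
by the strong convexity of $F$, \eqref{ggamma} and Young's inequality. Since $|\tr M|^2\le2|M|^2$, the estimate \eqref{ggamma} also gives
\[
\E\|z_0-z^*\|^2\le9E_{k-1}+CJ\gamma .
\]

Sum \eqref{step} over $t$ and take expectations. We have $\sum_tF'(M^*)e_t=nF'(M^*)(M^k-M^*)$, and Proposition \ref{key} applies to $\bar z\in\Bc$. With Lemma \ref{weights}, $\tau\le\gamma$ and $n\gamma\le C$, we obtain
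\[
\beta\gamma\,\E\sum_t\|e_t\|^2+\frac1{2R^2}\E\sum_ta_t^2\le9E_{k-1}+CJ^{10}\gamma+CJ^8\gamma\,\E\sum_ta_t .
\]
The last term is at most $\frac1{4R^2}\E\sum_ta_t^2+CJ^{18}\gamma$. Convexity and $\beta\gamma n\ge72$ then give
\[
72E_k+\frac1{4R^2}\E\sum_ta_t^2\le9E_{k-1}+CJ^{18}\gamma_k .
\]
As $E_0\le C$ and $\gamma_{k-1}=4\gamma_k$, induction shows that $E_k\le CJ^{18}\gamma_k$. It follows that $\E\sum_ta_t^2\le CJ^{20}\gamma_k$. The Cauchy--Schwarz inequality gives the second claim, and Lemma \ref{weights} gives the third.
\end{proof}

Taking positive parts in step 4 may change the slack variables on very many triangles. The structure of \cite{Ji} does this cheaply. We include the proof for the form that we need.

\begin{lemma}\label{tree}
Let $s$ be constant on the leaves of a subtree of $\TT$ with $N_0$ nodes. An update replaces $s$, on one $T\in\TT$, by $as+b$ with $a>0$, or by $\max(s,0)$. One can perform any $N$ updates in $O(JN_0+J^2N)$ operations, and at any time obtain $\int_Ts$ and $\int_Ts^2$ in $O(J)$ operations.
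\end{lemma}
\begin{proof}
Nodes are created when first needed. A node $T$ stores the two integrals, the minimum $m_T$ of $s$, the area on which it is attained, and the second smallest value $m_T'$, which is $\infty$ if there is none. It also stores a map $x\mapsto\max(ax+b,b')$, with $a>0$ and $b'\ge-\infty$, that has not yet been passed to its children.

Such a map can be applied to the record of $T$ in $O(1)$ operations if $am_T'+b>b'$. This condition is inherited by the children and is preserved when such maps are composed. To reach $T$, pass the stored maps down the path from the root. After an update, recompute the records on that path. Hence queries and affine updates cost $O(J)$.

To take the positive part on $T$, apply the map directly if $m_T'>0$. Otherwise treat the four children recursively. Call a node \emph{flagged} if its minimum exceeds that of its parent. If the recursion continues below a node $T'$, then $m_{T'}'\le0$. So some proper descendant of $T'$ is flagged and has minimum at most zero. This descendant is not flagged after the update. Each removed flag thus accounts for at most $J$ nodes at which the recursion continues.

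A nondecreasing map applied on $T$ creates no flags strictly below $T$. Elsewhere it affects only the flags of children of ancestors of $T$. An update therefore creates at most $4J$ flags. At most $N_0+4JN$ flags are ever removed, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The error.} Let $\gamma=\gamma_{\bar k}$. Interpolation between \eqref{approx} and the $L^r$ bound for $D^2y^*$ gives
\[
\|D^2y^*-M^*\|^2\le C(J^4h_J)^{\frac{r-2}{r-1}}\le CJ^4\tau .
\]
Similarly $\|f-Q_Jf\|^2\le CJ^4h_J$. By \eqref{tele} and the tests (i),
\[
\|y^*-y_\eps\|_\infty\le Ch_J+C\|M^*-M^{\bar k}\|,\qquad |\nabla_hy_\eps|\le1+\tau+\nu(\bar z).
\]
Also $u^*-u_\eps=-\tr(D^2y^*-M^{\bar k})-(f-f^\gamma)$. By Lemma \ref{stage} and \eqref{ggamma}, the expectation in the theorem is at most $C\bar k^{18}4^{-\bar k}$. Choose the least $\bar k\ge1$ for which this is at most $\eps^2$. Then
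\begin{equation}\label{choice}
J\le C\log(1/\eps),\qquad 4^{\bar k}\le C\eps^{-2}\log^{18}(1/\eps).
\end{equation}

\emph{The size of a scan.} Consider the seminorm $\Nc(z)=\sum_{T\in\TT}o_T(z)$. Take an atom supported on $T'\in\Tc_i$. On a level $j\le i$, at most four terms of $\Nc$ are nonzero, and each is at most one. On a level $j>i$, only the $O(2^{j-i})$ triangles that touch $\partial T'$ contribute, each at most $C2^{i-j}$. Thus $\Nc\le CJ$ for an atom, and $\Nc\le CJ^2$ for short elements and for the functions $g^\gamma$.

A pointwise $1$-Lipschitz map that fixes zero does not increase $\Nc$. This covers the multiplication of $M$ by $1-\beta\gamma$, the positive parts and the rescaling. With $K$ the triangle drawn in step 1, it follows that
\[
\Nc(z_{t+1})\le\Nc(z_t)+CJ^2\big(\gamma+\gamma|(y_d)_K|+a_t/R^2\big).
\]
The same inequality holds for $\Nc(M_t)$ alone. By Lemma \ref{stage}, the increments in one stage have expected sum at most $CJ^{10}$. Since $\Nc$ is convex, $\E\Nc(M^k)\le CkJ^{10}$. At the start of a stage, $\Nc(z_0)\le C\Nc(M^{k-1})+CJ^2$. Therefore $\E\Nc(z_t)\le CJ^{11}$ at every step.

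A scan visits at most $\#\Tc_0+4\theta^{-1}\sum_T\eta_T(z_t)$ triangles. The tolerance $\theta$ is independent of $z_t$. As $\Theta$ is a fixed multiple of $J$,
\[
\E\,\theta^{-1}=\Theta^{-1}\log(1+\Theta/\gamma_k)\le C .
\]
With \eqref{oscsum}, the expected number of visited triangles is at most $CJ^{11}$.

\emph{The operation count.} Store the weight and each component of $z_t$ as in Lemma \ref{tree}. The neighbours of a triangle are found in $O(J)$ operations. Evaluating $\nu_T$ and $\eta_T$ takes $O(J)$ integrals, so a visit costs $O(J^2)$, including any doubling. The random triangles are drawn by descending the tree, and $\hat f$ by binary search. Step 2 evaluates $J+1$ values $\nu_T$. Step 4 makes $O(J)$ updates. Hence one iteration has expected amortized cost $O(J^{13})$.

The projection $P_\Bc$ only multiplies $M$ by a scalar. So $M^k$ is a combination of $M^{k-1}$ and the atoms added in stage $k$, and one backward sweep finds the coefficients. By induction, $M^k$ consists of $O(J4^k)$ atoms. The initial trees of the next stage, and the final mesh, have $O(J^24^k)$ nodes and are built in as many operations. The total expected cost is $O(J^{13}4^{\bar k})$. Now use \eqref{choice}.
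\end{proof}

\begin{remark}
The control $P_{[u_a,u_b]}u_\eps$ satisfies the control bounds and is at least as close to $u^*$ as $u_\eps$ is. The gradient estimate in Theorem \ref{main} concerns the computed state $y_\eps$. On a nonconvex polygon, the exact state of an approximate control may have an unbounded gradient.
\end{remark}

\begin{remark}
The theorem is asymptotic. We have not tried to lower the exponent $31$, the constants depend on $\beta$, and we make no claim about practical running times. Curved boundaries and three-dimensional domains are not covered.
\end{remark}

\section{Lower bounds}
In this section we show that the exponent in Theorem \ref{main} is optimal and that a fixed discrete space cannot attain it. Both statements come from one family of problems with known solutions.

\begin{exam}\label{ex}
Choose a triangle $D$, in some $\Tc_{j_0}$, that is compactly contained in $\Omega$. Choose $p\in C_c^\infty(\Omega)$ with $p\le0$ and $p=-\beta$ on $D$. Let $U\Subset\Omega$ be an open neighbourhood of $\operatorname{supp}p$. Cutting off a small quadratic gives $\hat y\in C_c^\infty(\Omega)$ and $0<\delta_0\le1/4$ with
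\[
|\nabla\hat y|\le\tfrac12,\qquad|\Delta\hat y|\le\tfrac12,\qquad\Delta\hat y=2\delta_0\ \text{ on }U .
\]
Let $b$ be smooth, with $0\le b\le1$, $b=0$ on $\operatorname{supp}p$ and $b=1$ outside $U$. For $\psi\in C_c^\infty(\operatorname{int}D)$ with $|\Delta\psi|\le\delta_0$ and $|\nabla\psi|\le1$, take
\[
f=0,\qquad u_a=-1,\qquad u_b=b-\Delta\psi,\qquad y_d=\psi+\Delta p .
\]
Then \eqref{slater} holds with $\hat u=-\Delta\hat y$ and $\delta=\delta_0$. Also $-\Delta p=\psi-y_d$ and $P_{[u_a,u_b]}(-p/\beta)=-\Delta\psi$. So $(\psi,-\Delta\psi)$ solves the problem without the gradient constraint. It satisfies that constraint, and hence $u^*=-\Delta\psi$.
\end{exam}

\begin{theorem}\label{lower}
For every bounded connected Lipschitz polygon there are $L_0,\delta_0,c>0$, depending on $\Omega$, $\Tc_0$ and $\beta$, such that the following holds for $L\ge L_0$, $\delta\le\delta_0$ and $N\ge1$.
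\begin{enumerate}
\item[(a)] Suppose that a randomized algorithm sees the data only through data queries, and makes at most $N$ of them in expectation for each element of $\Dc(L,\delta)$. Then its output $u$ satisfies $(\E\|u^*-u\|^2)^{1/2}\ge cN^{-1/2}$ for some data in $\Dc(L,\delta)$ with $f=0$, $u_a=-1$ and $\|u_b\|_{W^{1,\infty}(\Omega)}\le L_0$.
\item[(b)] For every subspace $Y\subset L^2(\Omega)$ of dimension $N$, there are data in $\Dc(L,\delta)$ with $\inf_{u\in Y}\|u^*-u\|\ge cN^{-1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a nonzero $\psi_D$ of mean zero that satisfies the conditions of Example \ref{ex}, and put $c_0=\|\Delta\psi_D\|^2$. Choose $i$ with $2N\le4^i<8N$. Each of the $4^i$ triangles $T\in\Tc_{j_0+i}$ in $D$ is the image of $D$ under a map $F_T(x)=\pm2^{-i}x+x_T$. Put
\[
\psi_T=4^{-i}\psi_D\circ F_T^{-1},\qquad \phi_T=-\Delta\psi_T .
\]
The functions $\phi_T$ have disjoint supports and mean zero, and $\|\phi_T\|^2=c_04^{-i}$. Let $\epsilon_T$ be independent uniform signs.

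(a) We use Bakhvalov's averaging argument; see \cite{No}. Take $\psi=2^{-i}\sum_T\epsilon_T\psi_T$. The Lipschitz constant of $u_b$ is bounded independently of $i$. A query on a triangle contained in some $T$ depends only on $\epsilon_T$. Every other query is independent of the signs, because $\psi_T$ and $\phi_T$ have mean zero and $b=0$ on $D$.

In expectation, at least $4^i/2$ triangles $T$ receive no query. Changing the sign on such a triangle does not change the run of the algorithm. Its mean contribution to the squared error is therefore at least $4^{-i}\|\phi_T\|^2$. So the mean squared error, averaged over the signs, is at least $c_04^{-i}/2\ge c_0/(16N)$. Some choice of signs attains this bound.

(b) Take $\psi=\sum_{T\in\mathcal S}\epsilon_T\psi_T$, where $\mathcal S$ is a uniformly random set of $2^i$ of the triangles. Since $|\phi_T|_{BV}\le C2^{-i}$, the variation of $u_b$ is bounded independently of $i$. Let $P_Y$ be the orthogonal projection onto $Y$. Bessel's inequality gives $\sum_T\|P_Y\phi_T\|^2\le Nc_04^{-i}$. Hence
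\[
\E\|u^*-P_Yu^*\|^2=2^{-i}\sum_T\big(\|\phi_T\|^2-\|P_Y\phi_T\|^2\big)\ge\frac{c_0}2\,2^{-i}\ge\frac{c_0}{2\sqrt{8N}} .
\]
Again some member of the family attains the bound.
\end{proof}

The gradient constraint plays no role in these examples. Together with Theorem \ref{main}, this shows that on $\Dc(L,\delta)$, with $L\ge L_0$ and $\delta\le\delta_0$, the gradient constraint and the re-entrant corners raise the randomized complexity by at most a power of $\log(1/\eps)$.

\end{document}
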